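# EXACT CORE EQUIVALENCE IN LINEAR PROGRAMMING GAMES WITH PLAYERS OF RANDOM SIZE

Claude

*Autonomous unpublished manuscript*

We ask how much competition is needed for the core of an LP-game to pay players exactly the value of their resources at dual prices. The linear program has $m$ constraints, $p$ variables and arbitrary real data. Each player's endowment is multiplied by an independent random size in $[0,1]$ with bounded density, and our constants depend only on the density bound. Let $H=m(2+\log(p/m))$. We show that if every player is split into $r\geq 2$ equal parts, then with high probability all but $O(H/\log r)$ of the original players receive exactly their dual payoffs throughout the core, however many players there are. We then show that no splitting is needed if, for a large enough constant $a$, no group of $aH$ players dominates a linear combination of the resources in the sense of sums of squares. In that case the core is, with high probability, the single dual payoff vector. For $p\geq 2m\geq 4$ both bounds are best possible up to constant factors.

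**1. Introduction.** In an LP-game the players own resources, and a coalition is worth the optimal value of a linear program whose right-hand side is the total endowment of its members. Valuing each endowment at optimal dual prices gives a point of the core (Owen [14]). The core usually contains other points as well. The question, which goes back to Edgeworth, is how much competition it takes to remove them.

For general markets the known answers are mostly approximate. Debreu and Scarf [8] proved convergence of the core under replication. Vind [25] and Anderson [1] bounded the departure of core allocations from competitive behavior in a fixed finite economy. Rates of convergence for smooth economies were found by Debreu [7] and Anderson [2], and Barman and Echenique [3] obtained approximate equilibria from blocking by small coalitions.

For LP-games an exact answer is possible. Owen [14] showed that, when the dual solution is unique, a sufficiently fine splitting of the players leaves only the dual payoff. Rosenmüller [16] estimated the fineness required. Samet and Zemel [17] characterized the refinements for which the core equals the set of dual payoffs, and showed that uniqueness of the dual payoff is enough for finite convergence. They also described two classes of games with a zero-one structure in which no splitting is needed. These contain the assignment games [19] and the simple network games [10].

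Outside such classes, the usual argument makes each player so small that his departure does not change the prices. This is the no-surplus condition of Ostroy [13]. We shall see that it can require a population which is exponential in the number of constraints.

We show here that exact equivalence typically sets in much earlier. We take an arbitrary LP-game and multiply each player's endowment by a random number in $[0,1]$, his *size*. The sizes are independent and have densities bounded by a constant $\varphi$. For instance, they may be uniform on $[0.99,1]$, which is a small perturbation of the given game in the spirit of smoothed analysis [20]. The technology and the composition of the endowments are not perturbed. For a program with $m$ constraints and $p$ variables, the results are governed by the number
$$H=m\bigl(2+\log(p/m)\bigr).$$

In §3 we split each player into $r\geq 2$ equal parts and make no further assumption. By Theorem 1 and its first corollary, with high probability all but $O(H/\log r)$ players receive exactly their dual payoffs in every core allocation. Thus a single halving already settles the payoffs of all but a bounded number of players. The bound depends neither on the number of players nor on the magnitudes of the data. A similar bound holds for markets with side payments in which traders have different piecewise linear utilities on bounded consumption sets.

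In §4 we do not split the players. A monopolist can then capture the whole surplus, so we assume that no $k$ players account for more than half of the sum of squared holdings of any linear combination of the resources. Theorem 2 states that if $k$ exceeds a constant multiple of $H$, then the core is the single dual payoff vector, except with probability exponentially small in $k$. For independent, identically distributed subgaussian endowments this requires only $O(H)$ players. In §5 we show that both bounds have the right order when $p\geq 2m\geq 4$, and that the assumptions cannot simply be dropped.

The proofs concern subset sums of the endowments. Lueker [12] showed that sums of random numbers approximate every nearby target with exponential accuracy. Multidimensional results of this kind, for vectors which are themselves random, appear in [5], [9] and [22], and we borrow from [5] and [9] the use of a smoothed Fourier inversion. Here the vectors are arbitrary, only their lengths are random, and their number may be linear in the dimension. We handle this in §3 by a variant of the dissociated sets of additive combinatorics [21], and in §4 by Remez's inequality for polynomials. In both sections a connectedness argument turns approximate equalities between resources into exact equalities between payoffs.

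**2. Definitions and preliminaries.** We largely follow the notation of [17]. The set of players is $N=\{1,\dots,n\}$, the 0-1 vector of a coalition $S$ is $t^S$, and $e=t^N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $s\circ t$ for the coordinatewise product. Logarithms are natural.

An *LP-system* is a family of programs
$$P(t):\qquad F(t)=\max\{cy \mid Ay=Bt,\ y\geq 0\},\qquad t\in\mathbb R^n_+ .$$
Here $A$ is an $m\times p$ matrix of rank $m$, and the $i$th column $b^i$ of $B$ is the endowment of player $i$. Slack variables, if any, are counted in $p$. We assume that $F$ is finite on $\mathbb R^n_+$. The associated game is $V(S)=F(t^S)$.

The set of *dual payoffs* is
$$D=\{uB \mid u \text{ is an optimal dual solution of } P(e)\}.$$
Every $x\in D$ satisfies $xt\geq F(t)$ on $\mathbb R^n_+$, with equality at $e$. Let $G^r=\{0,1/r,\dots,1\}^n$ and
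$$C^r=\{x\in\mathbb R^n \mid xe=F(e),\ xt\geq F(t)\text{ for all }t\in G^r\}.$$
Then $C^1$ is the core of $V$. If each player is split into $r$ equal parts, the core treats these parts equally, and $C^r$ lists the total payments that it can make to the original players [14], [17]. Clearly $D\subseteq C^r$.

For $s\in[0,1]^n$, replace each $b^i$ by $s_ib^i$. The new system has the value function $F_s(t)=F(s\circ t)$, and we denote its sets by $D(s)$ and $C^r(s)$. We call player $i$ *$r$-competitive* if $D(s)$ is a single point $x^*$ and $x_i=x_i^*$ for all $x\in C^r(s)$. The other players form the *exceptional set* $E^r(s)$. Thus $E^r(s)$ is empty if and only if $C^r(s)=D(s)$ and this set is a single point.

*Standing assumption.* The sizes $s_1,\dots,s_n$ are independent random variables in $[0,1]$ with densities at most $\varphi$, where $\varphi$ is a positive integer. The system is fixed before the sizes are drawn. Constants implied by $O(\cdot)$ depend only on $\varphi$.

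We use the following theorem of Livshyts, Paouris and Pivovarov [11, Theorem 1.1]: the orthogonal projection of $s$ on an $l$-dimensional subspace has density at most $(\sqrt2\varphi)^l$. Hence, for an $l\times n$ matrix $R$ of rank $l$,
$$\text{the density of } Rs \text{ is at most } (\sqrt2\varphi)^l\det(RR^T)^{-1/2}. \tag{1}$$

We say that a system is of *type* $(K,d)$, where $d\geq 1$, if there are at most $K$ matrices $\Gamma$, each with at most $d$ rows, such that the cones $\{t\geq0 \mid \Gamma t\geq0\}$ cover $\mathbb R^n_+$ and $F$ is linear on each of them.

A system has *private plans and $m_0$ shared rows* if its constraints consist of $m_0\geq1$ arbitrary rows and the $n$ rows $\sum_{j\in\Pi_i}y_j=t_i$, where $\Pi_1,\dots,\Pi_n$ are disjoint sets of columns.

LEMMA 1. (a) *Every LP-system is of type $(K,m)$ with $m+\log K\leq H$, and the rows of the matrices $\Gamma$ can be taken in the row space of $B$.*

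(b) *A system with private plans and $m_0$ shared rows is of type $((p+1)^{2m_0},2m_0)$.*

PROOF. (a) For each dual feasible basis $A_0$ of $A$ take $\Gamma=A_0^{-1}B$. Every $P(t)$ has an optimal basis, and $F$ is linear on the cone where a given basis is optimal. Finally, $\log\binom pm\leq m(1+\log(p/m))$.

(b) Replace $c$ by $c'=c-(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$ with $\varepsilon>0$ small. The programs remain bounded, all nonbasic reduced costs become nonzero, and every basis which is dual feasible for $c'$ is dual feasible for $c$. We may therefore use only these bases.

A basis has $n+m_0$ columns and meets each $\Pi_i$. Call a column *lone* if it is the only basic column of some $\Pi_i$. At most $2m_0$ basic columns are not lone. The variable of a lone column equals $t_i$ and is automatically nonnegative, so $\Gamma$ needs at most $2m_0$ rows.

The dual equation of a lone column contains a multiplier which appears in no other dual equation of the basis. Hence the basic columns which are not lone determine the prices $u$ of the shared rows. These prices determine the lone columns, each being the unique most profitable column of its set $\Pi_i$ for $c'$ and $u$. So a basis is determined by a set of at most $2m_0$ columns. Q.E.D.

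If some $\Gamma$ has no nonzero row, then $F$ is linear and there are no exceptional players. We disregard this case. Deleting and repeating rows, we may then assume that each $\Gamma$ has exactly $d$ rows, all nonzero.

When $D(s)=\{x^*\}$, call a vector $t\geq0$ *tight* if $x^*t=F_s(t)$. Positive multiples of tight vectors are tight. Let $x\in C^r(s)$ and $\delta=x-x^*$. Then $\delta e=0$, and $\delta t\geq 0$ for every tight $t\in G^r$. Consequently,
$$\text{if } \lambda e+w \text{ and } \lambda e-w \text{ are tight points of } G^r, \text{ then } \delta w=0. \tag{2}$$

The next lemma describes a symmetric neighborhood of $e$ which consists of tight vectors. The neighborhood depends on $s$, but it is taken from a short list which does not.

LEMMA 2. *Let the system be of type $(K,d)$ and let $L\geq d+\log K$. There is a nonrandom family $\mathcal R$ of at most $\exp(O(L))$ matrices, each obtained by rescaling the rows of some $\Gamma$, with the following properties.*

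(i) *$\det(I+RR^T)\leq\exp(O(L))$ for every $R\in\mathcal R$.*

(ii) *With probability at least $1-\frac12\exp(-L)$, the set $D(s)$ is a single point and there is $R\in\mathcal R$ such that $e+w$ and $e-w$ are tight whenever $\|w\|\leq1$ and $\|R(s\circ w)\|\leq 1$.*

PROOF. Fix $\Gamma$, with rows $\gamma_1,\dots,\gamma_d$. For a vector $j$ of $d$ nonnegative integers, with sum $\bar j$, put $M_0=I$ and define successively
$$\rho_l=2^{-j_l}\bigl(\gamma_lM_{l-1}^{-1}\gamma_l^T\bigr)^{1/2},\qquad M_l=M_{l-1}+\rho_l^{-2}\gamma_l^T\gamma_l .$$
Let $R=R(\Gamma,j)$ have the rows $\gamma_l/\rho_l$. By the formula for the determinant of a rank-one update,
$$\det(I+RR^T)=\det M_d=\prod_{l=1}^d(1+4^{j_l})\leq 2^d4^{\bar j}. \tag{3}$$

Almost surely $\gamma_ls\neq0$ for all $l$. Define $j(s)$ by choosing $j_1,j_2,\dots$ in turn as small as possible subject to $\rho_l\leq|\gamma_ls|$.

We bound the probability that $j(s)$ equals a given $j$. Let $J=\{l \mid j_l>0\}$, and let $R_J$ consist of the corresponding rows of $R$. If $j(s)=j$, then $\|R_Js\|<2$ by minimality. Omitting the rows outside $J$ makes the matrices $M_l$ smaller in the semidefinite order, so it can only increase the remaining factors in (3). Therefore
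$$\sum_{J'\subseteq J}\det(R_{J'}R_{J'}^T)=\det(I+R_JR_J^T)\geq4^{\bar j}.$$
Some term of the sum is at least $2^{-d}4^{\bar j}$. Applying (1) to the corresponding $R_{J'}$ gives
$$\Pr(j(s)=j)\leq(4\sqrt2\varphi)^d\,2^{d/2}\,2^{-\bar j}=(8\varphi)^d2^{-\bar j}.$$
(If $J'$ is empty, the right side is at least one.) Since $\sum_j2^{-\bar j/2}\leq4^d$, the coordinates of $j(s)$ have sum greater than $\Lambda$ with probability at most $(32\varphi)^d2^{-\Lambda/2}$.

Choose $\Lambda=O(L)$ so that $K(32\varphi)^d2^{-\Lambda/2}\leq\frac12\exp(-L)$, and let $\mathcal R$ consist of all $R(\Gamma,j)$ with $\bar j\leq\Lambda$. It has at most $K2^{\Lambda+d}$ members, and (i) follows from (3).

With the probability stated in (ii), $R(\Gamma,j(s))\in\mathcal R$ for every $\Gamma$. Take a $\Gamma$ whose cone contains $s$. Almost surely $s$ is interior to this cone. Then $F_s$ is linear near $e$, and $D(s)$ consists of its gradient. If $w$ is as in (ii) for $R=R(\Gamma,j(s))$, then $|\gamma_l(s\circ w)|\leq\rho_l\leq\gamma_ls$ for all $l$. Thus $s\circ(e\pm w)$ lie in the same cone, and $e\pm w$ are tight. Q.E.D.

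**3. The exceptional players of a refined game.** The result of this section needs no assumption on the endowments.

THEOREM 1. *Let the system be of type $(K,d)$, and let the sizes satisfy the standing assumption. Let $r\geq2$ and $L\geq d+\log K$. Then, with probability at least $1-\exp(-L)$, the set $E^r(s)$ has at most $aL/\log r$ members, where $a$ depends only on $\varphi$.*

We first show that sums of sufficiently many sets of positive measure fill an interval. We use Raikov's theorem [15]: nonempty compact subsets $X,Y$ of a circle with normalized measure $\mu$ satisfy $\mu(X+Y)\geq\min\{1,\mu(X)+\mu(Y)\}$.

LEMMA 3. *Let $q$ and $\beta$ be positive integers. Let $Z_1,\dots,Z_{10\beta^3}$ be compact subsets of $[0,q]$, each containing $0$ and of measure at least $q/\beta$. Then every $\tau\in[0,1]$ can be written as $\sum_j\pm\tau_j$ with $\tau_j\in Z_j$.*

PROOF. Each set meets $[q/(2\beta),q]$ in measure at least $q/(2\beta)$. By averaging, some point $\ell$ of this interval belongs to at least $4\beta^2$ of the first $8\beta^3$ sets.

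Project the next $2\beta$ sets to the circle $\mathbb R/\ell\mathbb Z$. Each image has normalized measure at least $(q/\beta)/(\ell\lceil q/\ell\rceil)\geq1/(2\beta)$. By Raikov's theorem their sum has full measure. Being compact, it is the whole circle.

Thus $\tau$ is a sum of one element from each of these $2\beta$ sets and of $\kappa\ell$, where $\kappa$ is an integer with $|\kappa|\leq2\beta q/\ell\leq4\beta^2$. We obtain $\kappa\ell$ from the first $8\beta^3$ sets and take $0$ from all unused sets. Q.E.D.

LEMMA 4. *Let $R$ be a fixed $d\times n$ matrix with $\det(I+RR^T)\leq\exp(L)$, where $L\geq d$. Let $h$ be a positive integer, and put*
$$W=\{w\in\mathbb Z^n \mid \|w\|\leq h,\ \|R(s\circ w)\|\leq h\}.$$
*With probability at least $1-\exp(-L)$, there is a set of $O(L/\log(2h+1))$ players outside which every vector orthogonal to $W$ vanishes.*

PROOF. Let $g_1,\dots,g_n$ be the columns of $R$, and put
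$$q=\lfloor h^{1/10}\rfloor,\qquad \beta=4\varphi q^3,\qquad \nu=640\varphi^3,\qquad \eta=q/(3\nu).$$
Then $10\beta^3=\nu q^9$ and $2h+1\leq(q+1)^{11}$.

A *combination* of a set $J$ of players is a vector $\sum_{j\in J}w_js_jg_j$ with integers $|w_j|\leq q$. Call $J$ *free* if every combination with $w\neq0$ has maximum norm greater than $\eta$. The empty set is free.

*Step 1. Free sets are small.* Let $J$ be free. With $s$ fixed, let
$$X=X_0+\sum_{j\in J}\epsilon_js_jg_j,$$
where the $\epsilon_j$ are uniform on $\{0,\dots,q\}$, the vector $X_0$ is uniform on $[0,\eta]^d$, and all are independent. Then $X$ is uniform on $(q+1)^{|J|}$ disjoint cubes, so its differential entropy is $|J|\log(q+1)+d\log\eta$.

The covariance matrix of $X$ is at most $q^2(I+RR^T)$. The Gaussian law maximizes entropy for a given covariance, so the entropy is at most $\frac12\log\det\bigl(18q^2(I+RR^T)\bigr)$. It follows that
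$$|J|\leq f_0:=\left\lfloor\frac{d\log(13\nu)+L/2}{\log(q+1)}\right\rfloor .$$

*Step 2. Revealing the sizes.* For $i\notin J$ define
$$Z_i(J)=\{\tau\in[0,q] \mid \|\tau g_i-z\|\leq\eta\text{ for some combination }z\text{ of }J\}.$$
This set is compact, contains $0$, and depends only on the sizes of the members of $J$.

We carry out $2\nu$ rounds, each starting with $J=\emptyset$. As long as there is a player $i$ whose size has never been revealed and for whom $Z_i(J)$ has measure less than $q/\beta$, we reveal the size of the first such player. We *accept* him into $J$ if $J\cup\{i\}$ is free, and *reject* him otherwise. The round ends when no such player is left.

A rejection means that $ls_i\in Z_i(J)$ for some $l\in\{1,\dots,q\}$. Given the past, this has probability at most
$$\varphi q^2/\beta=1/(4q)\leq1/(2q+2).$$
A round has at most $f_0$ acceptances. If it has $f$ rejections or more, then $f$ of its first $f_0+f$ steps are rejections. The probability of this is at most
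$$\binom{f_0+f}{f}(2q+2)^{-f}\leq2^{f_0}(q+1)^{-f}.$$

Let $f$ be the least integer with $(q+1)^f>2\nu\,2^{f_0}\exp(L)$. With probability at least $1-\exp(-L)$, every round has at most $f-1$ rejections. The number of sizes revealed in all rounds is then at most
$$2\nu(f_0+f-1)=O(L/\log(q+1))=O(L/\log(2h+1)).$$

*Step 3. The other players.* Let $J_1,\dots,J_{2\nu}$ be the disjoint sets with which the rounds end. Let $i$ be a player whose size was not revealed. By the stopping rule, each $Z_i(J_l)$ has measure at least $q/\beta$.

Apply Lemma 3 to the sets $Z_i(J_1),\dots,Z_i(J_\nu)$, each repeated $q^9$ times, and add up the corresponding combinations with their signs. For every $\tau\in[0,1]$ this gives an integer vector $w(\tau)$, supported on $J_1\cup\dots\cup J_\nu$, with
$$\|w(\tau)\|\leq q^{10}\leq h,\qquad \|R(s\circ w(\tau))-\tau g_i\|\leq\nu q^9\eta\leq h/3.$$
The last $\nu$ rounds give vectors $w'(\tau)$ with the same bounds, supported on $J_{\nu+1}\cup\dots\cup J_{2\nu}$.

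Let $\delta$ be orthogonal to $W$. If $|\tau-\tau'|\,\|g_i\|\leq h/3$, then $w(\tau)-w'(\tau')\in W$, and so $\delta w(\tau)=\delta w'(\tau')$. The function $\tau\mapsto\delta w(\tau)$ is therefore locally constant on $[0,1]$, and hence constant. Its value is zero, because $w(0)\in W$. Finally $w(s_i)-t^{\{i\}}\in W$, and thus $\delta_i=\delta w(s_i)=0$. Q.E.D.

PROOF OF THEOREM 1. Take $\mathcal R$ from Lemma 2, and let $h=\lfloor r/2\rfloor$. Choose $L_1=O(L)$, with $L_1\geq L$, so that all the determinants in Lemma 2(i) are at most $\exp(L_1)$ and $|\mathcal R|\exp(-L_1)\leq\frac12\exp(-L)$. With probability at least $1-\exp(-L)$, the event of Lemma 2(ii) occurs and the conclusion of Lemma 4, with $L_1$ in place of $L$, holds for all members of $\mathcal R$.

Let $R$ be the matrix given by Lemma 2(ii). For $w\in W$ the two vectors
$$(he\pm w)/r=(h/r)(e\pm w/h)$$
are tight and belong to $G^r$. By (2), $x-x^*$ is orthogonal to $W$ for every $x\in C^r(s)$. Since $2h+1\geq r$, Lemma 4 gives the result. Q.E.D.

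COROLLARY 1. *For every LP-system and every $r\geq2$, with probability at least $1-\exp(-H)$ all but at most $aH/\log r$ players are $r$-competitive. The expected number of exceptional players is at most $a(H+1)/\log r$.*

PROOF. By Lemma 1(a), Theorem 1 applies for every $L\geq H$. Take $L=H$ for the first statement, and integrate over $L$ for the second. Q.E.D.

When $r>\exp(aH)$ the first bound is less than one, and so $C^r(s)=D(s)$ with the stated probability. For random sizes, Owen's finite convergence is thus the last stage of a process which is nearly complete at $r=2$.

COROLLARY 2. *In a system with private plans and $m_0$ shared rows, the expected number of exceptional players is $O(m_0\log(p+1)/\log r)$ for every $r\geq 2$.*

PROOF. Use Lemma 1(b) in the preceding proof. Q.E.D.

REMARK. Corollary 2 covers the market games of [18] with $m_0$ goods in which each trader $i$ has his own concave piecewise linear utility $U_i$, defined on a polytope which contains his endowment. The columns in $\Pi_i$ are the vertices of the pieces of $U_i$, and a trader of size $s_i$ has the utility $s_iU_i(\cdot/s_i)$. If the number of vertices per trader is polynomial in $n$, then after one halving the expected number of exceptional traders is at most of order $m_0\log n$.

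**4. Coincidence without refinement.** A vector $\xi=\theta B$ in the row space of $B$ lists the players' holdings of a composite commodity. For a positive integer $k$, we call $B$ *$k$-dispersed* if
$$\sum_{i\in J}\xi_i^2\leq\frac12\sum_{i\in N}\xi_i^2$$
for every such $\xi$ and every set $J$ of at most $k$ players. This condition does not involve $A$ or $c$. It holds, for example, if every column of $B$ occurs at least $2k$ times. Corollary 3 gives examples in which all the columns are different.

THEOREM 2. *There is a constant $a$, depending only on $\varphi$, with the following property. If $B$ is $k$-dispersed, $k\geq aH$, and the sizes satisfy the standing assumption, then with probability at least $1-\exp(-k/a)$ the core $C^1(s)$ equals $D(s)$ and is a single point.*

Without refinement the point $e/2$ is no longer a coalition. To use (2), we must find coalitions which own almost exactly half of every resource. We begin by dividing the players into groups, each of which is active in every direction.

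LEMMA 5. *If $B$ is $k$-dispersed and $k\geq500m$, then $N$ can be partitioned into six sets $J$, each satisfying*
$$\sum_{i\in J}\min\{1,\xi_i^2\}\geq\frac1{100}\min\{|\xi|^2,k\} \tag{4}$$
*for all $\xi$ in the row space of $B$.*

PROOF. It suffices to treat $|\xi|^2=k$. Indeed, multiplying $\xi$ by $\lambda>0$ multiplies the left side by at least $\min\{1,\lambda^2\}$.

For such a $\xi$ at most $k$ coordinates exceed one in absolute value. By dispersion, $\sum_{i\in N}\min\{1,\xi_i^2\}\geq k/2$. Assign the players to six sets independently and uniformly. By Chernoff's bound, the left side of (4) for a given set is below $k/24$ with probability at most $\exp(-k/96)$.

The sphere $|\xi|^2=k$ of the row space has a $(\sqrt k/10)$-net with at most $21^m$ points, and $6\cdot21^m\exp(-k/96)<1$. So for some partition all six sums are at least $k/24$ at every point of the net. The square root of the left side of (4) is a 1-Lipschitz function of $\xi$, and $1/\sqrt{24}-1/10>1/10$. Q.E.D.

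We shall use the following case of Remez's inequality [6, §5.1]. If a real polynomial of degree at most $\Delta$ is bounded in absolute value by $\varepsilon$ on a subset of $[0,1]$ of measure at least $1/2$, then it is bounded by $8^\Delta\varepsilon$ on $[0,1]$.

LEMMA 6. *There is a constant $a_1$, depending only on $\varphi$, with the following property. Let $L\geq d\geq 1$ and $k\geq a_1L$. Let $Q\subseteq[-\frac12,\frac12]^d$ be a compact convex set with $Q=-Q$ and volume at least $\exp(-L)$. Let $J_1,J_2$ be disjoint sets of players, and let $v_i\in\mathbb R^d$ be fixed vectors with $\sum_{i\in J_1\cup J_2}|v_i|^2\leq d$ and*
$$\sum_{i\in J_l}\min\{1,(\theta v_i)^2\}\geq\frac1{100}\min\{|\theta|^2,k\}\qquad(\theta\in\mathbb R^d,\ l=1,2).$$
*Then, with probability at least $1-2\exp(-L)$, for every $\tau\in\mathbb R^d$ with $|\tau|\leq2$ there are signs $w_i=\pm1$ such that*
$$\sum_{i\in J_1\cup J_2}w_is_iv_i\in\tau+4Q .$$

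PROOF. With $s$ fixed, let $f_l$ be the continuous density of
$$X_l=X'+X''+\sum_{i\in J_l}\epsilon_is_iv_i,$$
where $X',X''$ are uniform on $Q$, the $\epsilon_i$ are uniform signs, and all are independent. If $f_l(\zeta)>0$, then some signed sum over $J_l$ lies in $\zeta+2Q$. So it suffices to find, for each $\tau$, a point $\zeta$ with $f_1(\zeta)>0$ and $f_2(\tau-\zeta)>0$.

*Step 1. Decay of the Fourier transform.* Let $\chi$ be the characteristic function of $X'$. It is real, and $(2\pi)^{-d}\int\chi^2=1/\operatorname{vol}Q\leq\exp(L)$ by Plancherel's theorem. The characteristic function of $X_l$ is
$$\hat f_l(\theta)=\chi(\theta)^2\prod_{i\in J_l}\cos(s_i\,\theta v_i).$$

For $\omega>0$ put $\gamma=\min\{1,\omega\}/(8\varphi)$. The numbers $z\in[0,1]$ for which $z\omega$ is within $\gamma$ of a multiple of $\pi$ have measure at most $4\gamma/\min\{1,\omega\}=1/(2\varphi)$. For all other $z$ we have $|\cos z\omega|\leq1-\gamma^2/4$. Hence
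$$\mathbf E|\cos s_i\omega|\leq1-\gamma^2/8\leq\exp\bigl(-\min\{1,\omega^2\}/(512\varphi^2)\bigr).$$

With $\alpha=1/(51200\varphi^2)$, independence of the sizes gives
$$\mathbf E|\hat f_l(\theta)|\leq\chi(\theta)^2\exp\bigl(-\alpha\min\{|\theta|^2,k\}\bigr).$$
By Markov's inequality, with probability at least $1-2\exp(-L)$,
$$(2\pi)^{-d}\int|\hat f_l(\theta)|\exp\bigl(\alpha\min\{|\theta|^2,k\}\bigr)\,d\theta\leq\exp(2L)\qquad(l=1,2). \tag{5}$$
From now on we fix an $s$ which satisfies (5).

*Step 2. Approximation by polynomials.* Let $\Delta=\lceil23000L/\alpha\rceil$, and choose $a_1$ so large that $\alpha k\geq\Delta\log32$. Consider the inversion formula
$$f_l(\zeta)=(2\pi)^{-d}\int\hat f_l(\theta)\cos(\theta\zeta)\,d\theta .$$
Discard the region $|\theta|^2>k$, and in the remaining region replace the cosine by its Taylor polynomial of degree less than $\Delta$. The result is a polynomial in $\zeta$ of degree less than $\Delta$.

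By (5), the first change is at most $\exp(2L-\alpha k)\leq\exp(2L)32^{-\Delta}$. For $|\zeta|\leq4\sqrt d$ the second is at most
$$\exp(2L)\sup_{z\geq0}\frac{(4\sqrt d\,z)^\Delta\exp(-\alpha z^2)}{\Delta!}\leq\exp(2L)\left(\frac{22d}{\alpha\Delta}\right)^{\Delta/2}\leq\exp(2L)32^{-\Delta}.$$
Here the supremum is attained at $z^2=\Delta/(2\alpha)$, and we used $\Delta!\geq\Delta^\Delta\exp(-\Delta)$. So on the ball $|\zeta|\leq4\sqrt d$, the function $f_l$ differs from the polynomial by at most
$$\varepsilon=2\exp(2L)32^{-\Delta}.$$

*Step 3. A common point of positivity.* The mean of $|X_l|^2$ is at most $2d$. Thus $X_l$ lies with probability at least $1/2$ in the ball of radius $2\sqrt d$, whose volume is at most $9^d$. This ball therefore contains a point $\zeta_l$ with $f_l(\zeta_l)\geq\frac12 9^{-d}\geq\exp(-3L)$.

Given $\tau$, put $\zeta(\lambda)=(1-\lambda)\zeta_1+\lambda(\tau-\zeta_2)$ for $0\leq\lambda\leq1$. Both $\zeta(\lambda)$ and $\tau-\zeta(\lambda)$ have length at most $4\sqrt d$. Suppose that $f_1(\zeta(\lambda))=0$ on a set of $\lambda$ of measure at least $1/2$. Step 2 and Remez's inequality then give
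$$f_1(\zeta_1)\leq(8^\Delta+1)\varepsilon\leq4\exp(2L)4^{-\Delta}<\exp(-3L),$$
a contradiction. So $f_1(\zeta(\lambda))>0$ on more than half of $[0,1]$. The same holds for $f_2(\tau-\zeta(\lambda))$, whose value at $\lambda=1$ is $f_2(\zeta_2)$. For some $\lambda$ both are positive. Q.E.D.

PROOF OF THEOREM 2. Put $L=k/a\geq H$, where $a\geq500$ is chosen below. Take $\mathcal R$ from Lemmas 1(a) and 2. Take the partition of Lemma 5, and join its sets in pairs to form three blocks $N_1,N_2,N_3$.

Let $R\in\mathcal R$ have rank $d\leq m$. Write $R=T\Omega$, where the $d$ rows of $\Omega$ are an orthonormal basis of the row space of $R$. The columns $v_i$ of $\Omega$ satisfy $|v_i|\leq1$ and $\sum_i|v_i|^2=d$. The vector $\xi=\theta\Omega$ lies in the row space of $B$, has coordinates $\theta v_i$, and has length $|\theta|$. So (4) gives the hypothesis of Lemma 6 on the $v_i$. Let
$$Q=\{\zeta\in\mathbb R^d \mid \|\zeta\|\leq1/16,\ \|T\zeta\|\leq1/16\}.$$

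By Vaaler's theorem [23], every central section of a cube of side one has volume at least one. The map $\zeta\mapsto(\zeta,T\zeta)$ takes $Q$ onto a central section of a cube of side $1/8$. Therefore
$$\operatorname{vol}Q\geq8^{-d}\det(I+T^TT)^{-1/2}=8^{-d}\det(I+RR^T)^{-1/2}\geq\exp(-O(L)).$$

Choose $L_1=O(L)$, with $L_1\geq L$, so that all these volumes are at least $\exp(-L_1)$ and $6|\mathcal R|\exp(-L_1)\leq\frac12\exp(-L)$. The implied constant does not depend on $a$, so we can fix $a$ such that $k=aL\geq a_1L_1$. With probability at least $1-\exp(-L)$, the event of Lemma 2(ii) occurs and the conclusion of Lemma 6 holds for every $R\in\mathcal R$ and each of the three blocks.

Fix such an $s$, and take the matrix $R$ of Lemma 2(ii). Let $x\in C^1(s)$ and $\delta=x-x^*$. If $w\in\{-1,1\}^n$ and $\Omega(s\circ w)\in16Q$, then $(e\pm w)/2$ are tight 0-1 vectors. By (2),
$$\delta w=0\quad\text{whenever } w\in\{-1,1\}^n\text{ and }\Omega(s\circ w)\in16Q. \tag{6}$$

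For $l=1,2,3$ and $|\tau|\leq2$, choose a vector $w^l(\tau)$, equal to $\pm1$ on $N_l$ and to zero elsewhere, with $\Omega(s\circ w^l(\tau))\in\tau+4Q$. If $\tau-\tau'\in4Q$, then (6) gives
$$\delta w^1(0)+\delta w^2(\tau)+\delta w^3(-\tau')=0. \tag{7}$$
Since $Q$ is a neighborhood of the origin, $\delta w^2(\tau)$ is locally constant on the ball $|\tau|\leq2$. Hence it is constant.

Now let $i\in N_1$, let $\sigma$ be the $i$th coordinate of $w^1(0)$, and put $\tau=2\sigma s_iv_i$. Reversing the $i$th sign of $w^1(0)$ subtracts $\tau$ from $\Omega(s\circ w^1(0))$. So (6) gives
$$\delta w^1(0)-2\sigma\delta_i+\delta w^2(\tau)+\delta w^3(0)=0.$$
Comparing this with (7) at the origin, we obtain $\delta_i=0$. The three blocks play symmetric roles, so $\delta=0$. Q.E.D.

Call a random vector $b$ *$\kappa$-subgaussian* if $\mathbf E\exp((\theta b)^2/\kappa^2)\leq2$ for every $\theta$ with $\mathbf E(\theta b)^2=1$, all second moments being finite. A vector with independent coordinates uniform on $[0,1]$ has this property with $\kappa$ independent of the dimension.

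COROLLARY 3. *Let $b^1,\dots,b^n$ be independent copies of a $\kappa$-subgaussian vector, independent of the sizes, and let $A$ and $c$ be such that $F$ is almost surely finite. There is a constant $a'$, depending only on $\varphi$ and $\kappa$, such that for $n\geq a'H$ the core is the single dual payoff vector with probability at least $1-\exp(-n/a')$.*

PROOF. Dispersion depends only on the row space of $B$. In checking it we may restrict to the span of the distribution and assume that its second moment matrix is the identity.

By [24, Theorem 5.39], there are constants $c_1,c_2>0$, depending only on $\kappa$, such that the following holds for any $l$ given columns. Except with probability $2\exp(-c_2z^2)$, the number $(\sum(\theta b^i)^2)^{1/2}$, summed over these columns, is within $c_1\sqrt m+z$ of $\sqrt l$ for all unit vectors $\theta$.

Take $z=\sqrt n/10$ and $k=\lfloor\varepsilon n\rfloor$, where $\varepsilon\leq1/100$ is so small that $\binom nk\leq\exp(c_2n/200)$. For large $a'$ we have $c_1\sqrt m\leq\sqrt n/10$. Except with probability $4\exp(-c_2n/200)$, the above number is at least $0.8\sqrt n$ for the set of all columns and at most $0.3\sqrt n$ for every set of $k$ columns. Then $B$ is $k$-dispersed. Apply Theorem 2 conditionally on $B$, and enlarge $a'$. Q.E.D.

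**5. Sharpness of the bounds.** One family of systems shows that $H$ is the right quantity in both theorems. It uses a small linear program to approximate a parabola very closely. The construction adapts the folding devices of Ben-Tal and Nemirovski [4] and Yarotsky [26].

THEOREM 3. *Let $m\geq2$, $p\geq2m$ and $r\geq1$, and let $n$ be even, with $2\leq n\leq H/(240\log(r+1))$. There is an $n$-player LP-system with at most $m$ rows and at most $p$ columns for which, when the sizes are uniform on $[0,1]$, we have $E^r(s)=N$ with probability at least $1-\exp(-H/60)$. For $n\geq4$ its matrix $B$ is $\lfloor n/4\rfloor$-dispersed.*

PROOF. Let $\ell=\lfloor m/2\rfloor$ and $q=\lfloor p/m\rfloor\geq 2$. Since $\ell\geq m/3$ and $5\log q\geq2+\log(q+1)$, we have $q^\ell\geq\exp(H/15)$.

On $[0,1]$ put $\psi(z)=z(1-z)$ and $\psi_0=0$, and define
$$\psi_j(z)=\max\Bigl\{\sum_{i=0}^q\lambda_i\psi(i/q)+q^{-2}\psi_{j-1}\Bigl(\sum_{i\text{ odd}}\lambda_i\Bigr)\Bigr\},$$
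the maximum being over probability distributions $\lambda$ on $\{0,\dots,q\}$ with mean $qz$.

We claim that $\psi_j\leq\psi$, with equality at the multiples of $q^{-j}$. This is true for $j=0$. Let $Y$ have the distribution $\lambda$, and let $\rho$ be the probability that $Y$ is odd. The expression being maximized equals
$$\psi(z)-q^{-2}\bigl(\operatorname{Var}Y-\psi_{j-1}(\rho)\bigr).$$
For an independent copy $Y'$ we have $2\operatorname{Var}Y=\mathbf E(Y-Y')^2\geq2\psi(\rho)$, the right side being the probability that the parities differ. This gives $\psi_j\leq\psi$ by induction. If $z$ is a multiple of $q^{-j}$, concentrate $\lambda$ on two consecutive integers. Then $\operatorname{Var}Y=\psi(\rho)$ and $\rho$ is a multiple of $q^{-(j-1)}$, which gives equality.

Unfolding the recursion, we find that for $0\leq\beta_2\leq\beta_1$ and $\beta_1>0$, the number $\beta_1\psi_\ell(\beta_2/\beta_1)$ is the value of the program
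$$\begin{array}{ll}
\text{maximize}&\displaystyle\sum_{j=1}^{\ell}q^{-2(j-1)}\sum_{i=0}^q\psi(i/q)\,y_{ji}\\[10pt]
\text{subject to}&\sum_iy_{ji}=\beta_1\qquad(1\leq j\leq\ell),\\[4pt]
&\sum_i(i/q)\,y_{1i}=\beta_2,\\[4pt]
&\sum_i(i/q)\,y_{j+1,i}-\sum_{i\text{ odd}}y_{ji}=0\qquad(1\leq j<\ell),\\[4pt]
&y\geq0.
\end{array}$$
It has $2\ell\leq m$ independent rows and $\ell(q+1)\leq p$ columns. In particular, $\psi_\ell$ is concave and piecewise linear.

On an interval where $\psi_\ell$ is affine, $\psi-\psi_\ell$ is nonnegative and strictly concave, so it has no interior zero. Such an interval therefore has length at most $q^{-\ell}$.

Divide $N$ into halves $N_0$ and $N_1$, and put $\beta_1=\sum_{i\in N}t_i$ and $\beta_2=\sum_{i\in N_1}t_i$. The row space of $B$ consists of the vectors which are constant on each half. This gives the assertion about dispersion.

For $t\neq0$ let $z(t)$ be the ratio $\beta_2/\beta_1$ at $s\circ t$. Almost surely $z(e)$ is not a breakpoint of $\psi_\ell$, so $D(s)$ is a single point $x^*$. If $t$ is tight, then $\psi_\ell$ is affine between $z(t)$ and $z(e)$, and so $|z(t)-z(e)|\leq q^{-\ell}$. For $t\in G^r$, clearing the denominators gives
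$$\Bigl|\sum_{i\in N_1}\sum_{j\in N_0}r(t_i-t_j)s_is_j\Bigr|\leq\varepsilon^2,\qquad\text{where }\varepsilon=n\sqrt r\,q^{-\ell/2}.$$

If $t$ is not a multiple of $e$, some coefficient $r(t_i-t_j)$ is a nonzero integer. Write the double sum as $s_iX+X'$, where $X$ and $X'$ do not depend on $s_i$. The randomness of $s_j$ gives $\Pr(|X|\leq\varepsilon)\leq2\varepsilon$. When $|X|>\varepsilon$, the randomness of $s_i$ shows that the displayed inequality has conditional probability at most $2\varepsilon$. Thus
$$\Pr(t\text{ is tight})\leq4\varepsilon\leq4n\sqrt r\exp(-H/30). \tag{8}$$

The sum of these bounds over $G^r$ is at most $(r+1)^{4n}\exp(-H/30)\leq\exp(-H/60)$. Outside an event of this probability, the only tight points of $G^r$ are multiples of $e$. Then $C^r(s)$ contains a neighborhood of $x^*$ in the hyperplane $xe=F_s(e)$, and every player is exceptional. Q.E.D.

REMARK. Inequality (8) holds for every even $n$. So the probability that at least one of the vectors $e-t^{\{i\}}/r$ is tight is at most $4n^2\sqrt r\exp(-H/30)$. In these games the no-surplus condition therefore fails for every player, with high probability, until $nr$ is exponential in $H$. Yet by Theorem 2 the unrefined core is already the single dual payoff, with high probability, when $n$ is a constant multiple of $H$.

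We close with two examples concerning the assumptions.

EXAMPLE 1. Theorem 1 fails for $r=1$, and dispersion in Theorem 2 cannot be replaced by a large number of players. Let
$$F(t)=\min\{n^2t_1,\ t_2+\dots+t_n\},$$
which is a system with $m=2$ and $p=3$, and take uniform sizes. With probability at least $1-1/n$ the dual payoff is $(0,s_2,\dots,s_n)$. The core also contains the vector which gives everything to player 1. So all $n$ players are exceptional.

EXAMPLE 2. Neither theorem holds for every vector of sizes, even when the dual payoff is unique. Fix $r$ and an even $n$. Let $T_0$ and $T_1$ be the sums of the $t_i$ over two halves $N_0$ and $N_1$ of $N$, let $\varepsilon=1/(8nr)$, and put
$$F(t)=\min\{T_0,\ T_1,\ (1-\varepsilon)(T_0+T_1)/2\}.$$
Here $m=3$, $p=4$, and $B$ is $\lfloor n/4\rfloor$-dispersed for $n\geq 4$. At $s=e$ the only dual payoff is $x^*=(1-\varepsilon)e/2$.

Let $x=x^*+(t^{N_1}-t^{N_0})/4$ and $t\in G^r$. If $T_0=T_1$, then $xt=x^*t\geq F(t)$. Otherwise $|T_1-T_0|\geq1/r$, and
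$$xt-\min\{T_0,T_1\}\geq|T_1-T_0|/8-\varepsilon n\geq0.$$
Hence $x\in C^r(e)$, and again all $n$ players are exceptional.
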